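# A Sharp Threshold for the Cost of Many Classes in Private One-vs-All Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multi-class linear models are often trained with differential privacy by fitting one binary classifier per class and dividing the privacy budget among the $K$ classifiers. This multiplies the standard excess empirical risk bound by about $K$, or by $\sqrt K$ under tighter composition. We ask how much of this overhead is necessary in the worst case, when features have norm at most 1 and each class has a minimizer of norm at most a known constant $R$.**

**We bound the optimal overhead above and below by a factorization norm of the derivative of the loss. For logistic regression, this gives a sharp threshold at $R=\pi$. Below it, noise that is correlated across classes makes the overhead independent of $K$. Above it, every private algorithm pays a power of $K$, and we determine the exponent to first order as $R\to\pi$. For the Huber SVM, the overhead is $\sqrt K$ up to logarithms once margins can leave the linear part of the loss. We assume $\epsilon\le1$ and $\delta\le\epsilon^2/100$. The lower bounds also require a polynomially large dimension and sample size.**

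## I. Introduction

A model with many classes can be built from binary models, each of which separates one class from the others. Under differential privacy (DP), this one-vs-all reduction appears to be expensive. Every sample takes part in every binary problem, so each problem seems to need its own share of the privacy budget. This work determines when that is so.

### A. One-vs-All Training and Budget Splitting

Iyengar et al. [1] introduced Approximate Minima Perturbation (AMP), and benchmarked it against other private optimizers on logistic regression and the Huber SVM. For $n$ samples in the unit ball of $\mathbb R^p$ and a minimizer of norm $R$, their excess risk bound for one linear classifier is of order

$$\mathsf U=\frac{R\sqrt{p\log(1/\delta)}}{n\epsilon}.$$

On multi-class datasets, they give each of the $K$ classifiers the budget $(\epsilon/K,\delta/K)$, which raises this bound to about $K\mathsf U$. They attribute the weaker multi-class accuracy of all their algorithms to this split.

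Private gradient descent with concentrated DP accounting [2], [3] achieves $O(\sqrt K\,\mathsf U)$. There is reason to hope for more, since the $K$ problems share their features and each sample is a positive example in only one of them. We call the best achievable excess risk per class, divided by $\mathsf U$, the *overhead*.

### B. Our Approach: Factorization Norms of the Loss

Let $g$ be the derivative of the loss on a negative example. Except in its own class, a sample $x$ enters the $K$ gradients through the vector $(g(\langle x,\theta_k\rangle))_{k\le K}$. If all such vectors lie in a small ellipsoid, a little noise of that shape protects all the classes together. The size of the best ellipsoid is the factorization norm $\gamma_2$.

Our main technical result is a converse. Up to an arbitrarily small change in $R$, this norm lower bounds the overhead of *every* private algorithm. The algorithm need not use gradients, and its output is unconstrained.

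The question then becomes one of analysis. The norm stays bounded in $K$ inside the radius of convergence of $g$, and is unbounded outside it. For logistic regression, $g$ is the sigmoid, whose poles nearest the origin are $\pm i\pi$.

### C. Main Contributions

- For smooth convex margin losses that are curved at the origin, we bound the overhead above and below by the same factorization norm, at radii $R$ and $(1-\eta)R$ for any fixed $\eta\in(0,1)$ (Theorems 1 and 2).
- For these losses, we show that the overhead passes from bounded to unbounded at the radius of convergence of the loss (Theorem 3).
- For the two losses used in [1], we prove the bounds in Table I (Theorems 4 and 5).

**TABLE I.** Overhead for fixed $R$. Lower bounds assume $p\ge CK^4\log(1/\delta)$ and $n\ge Cp^4/\epsilon$. Upper bounds hold for all $n$ and $p$.

| Loss | Radius | Lower bound | Upper bound |
|---|---|---|---|
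| Logistic | $R<\pi$ | $\Omega(1)$ | $18+6\tan(R/2)$ |
| Logistic | $R>\pi$ | $\Omega(K^c)$ for all $c<c_-(R)$ | $O(K^c)$ for all $c>c_+(R)$ |
| Huber SVM, width $h<1$ | $R>1-h$ | $\Omega(\sqrt K/\log^2K)$ | $O(\sqrt K)$ |

The exponents are explicit, and satisfy $0<c_-\le c_+<1/2$. Their ratio tends to 1 as $R\to\pi$, and both are $1/2-\Theta(1/R)$ as $R\to\infty$.

## II. Related Work

Private convex empirical risk minimization was developed in [4], [5], [2]. Redberg et al. [6] corrected and sharpened the privacy analysis of objective perturbation and AMP for linear models. Lower bounds for a single unconstrained model appear in [7], [8].

Several works train many models on one dataset. Ullman [9] solves many convex problems at a cost logarithmic in their number, but with error bounds that decay no faster than $n^{-1/2}$. Bun et al. [10] prove that agnostically learning $K$ concepts takes $\tilde\Omega(\sqrt K)$ samples. There, each sample has $K$ unrestricted labels, whereas ours has one. Neel [11] shares a private covariance matrix among many least-squares problems. Park et al. [12] avoid budget splitting by replacing one-vs-all with a joint SVM objective. For the one-vs-all objectives of [1], we know of no earlier lower bound that grows with $K$, and no upper bound below $\sqrt K$ at the rate $1/n$.

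For linear queries, correlated Gaussian noise and its optimality are well understood [13], [14], [15]. The closest work to ours is that of Edmonds et al. [15]. Algorithm 1 applies such a factorization mechanism at each gradient step. Noise derived from power series or kernels was used in [16], [17].

Our lower bound borrows two ideas. The first is that an error covariance must dominate every sensitivity direction [18], [15]. The second is the use of packing and group privacy [19], [20]. The new step is to embed these arguments in a prescribed loss, with one label per sample and bounded minimizers.

The link between power series and inner-product kernels goes back to Schoenberg [21] and Krivine [22]. Lemma V.2 adapts an argument of Childs et al. [23] on entanglement rates.

## III. Preliminaries

A dataset $D$ has $n$ samples $(x_i,y_i)$, with $x_i\in\mathbb R^p$, $\|x_i\|\le1$ and $y_i\in[K]$. Let $s_{ik}=1$ if $y_i=k$, and $s_{ik}=-1$ otherwise. The objective of class $k$ is

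$$\mathcal L_k(\theta;D)=\frac1n\sum_{i=1}^n\phi\big(s_{ik}\langle x_i,\theta\rangle\big),\qquad\theta\in\mathbb R^p.$$

An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$ for all events $S$ and all $D,D'$ that differ in one sample. Throughout, $K\ge3$, $0<\epsilon\le1$ and $0<\delta\le\epsilon^2/100$. Logarithms are natural.

**Definition III.1** (Admissible loss). *A loss $\phi:\mathbb R\to\mathbb R$ is admissible if it is convex, 1-Lipschitz and $\beta$-smooth for some $\beta$, and $\phi'(0)<0$. We write $g(t)=-\phi'(-t)$. The loss is curved at $t_0$ if $g$ is continuously differentiable near $t_0$ and $g'(t_0)>0$.*

**Definition III.2** (Overhead). *A dataset is $R$-bounded if every $\mathcal L_k$ has an unconstrained minimizer $\hat\theta_k$ with $\|\hat\theta_k\|\le R$. The overhead is*

$$\mathsf C_K(R)=\frac1{\mathsf U}\ \inf_{\mathcal M}\ \sup_{D\ R\text{-bounded}}\ \frac1K\sum_{k=1}^K\mathbb E\big[\mathcal L_k(\theta_k;D)-\mathcal L_k(\hat\theta_k;D)\big],$$

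*where $\mathcal M$ ranges over $(\epsilon,\delta)$-DP algorithms with output $(\theta_1,\dots,\theta_K)$.*

If features are clipped to norm $L$, as in [1], then after rescaling $R$ is $L$ times the bound on the minimizers.

**Definition III.3** (Large-sample regime). *A statement holds in the large-sample regime if it holds whenever*

$$p\ge CK^4\log(1/\delta)\quad\text{and}\quad n\ge Cp^4/\epsilon.\tag{1}$$

Here $C$, and all constants hidden in asymptotic notation, may depend on the loss, on $R$ and on other fixed scalars in the statement. They never depend on $K,n,p,\epsilon$ or $\delta$. The regime is compatible with the choice $\delta=1/n^2$ in [1].

**Definition III.4** (Factorization norm). *A matrix $\Sigma$ covers a vector $a$ if $aa^T\preceq\Sigma$. Equivalently, $a=\Sigma^{1/2}y$ for some $\|y\|\le1$. It covers a matrix $A$ if it covers every column $A_j$. The norm $\gamma_2(A)$ is the least value of $\max_k\sqrt{\Sigma_{kk}}$ over covers of $A$. We set*

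$$\Gamma_K(R)=\sup\gamma_2\Big(\big[g(\langle u_j,v_k\rangle)\big]_{k\le K,\ j\le J}\Big),$$

*over all $J$ and all vectors $\|u_j\|\le1$, $\|v_k\|\le R$ in any dimension.*

Equivalently, $\gamma_2(A)$ is the least product of the largest row norm of $X$ and the largest column norm of $Y$, over all $A=XY$. It does not increase when rows or columns are repeated or deleted. Since $|g|\le1$, the matrix $KI$ is always a cover, so $g(0)\le\Gamma_K(R)\le\sqrt K$.

We write $\|X\|_{S_q}$ for the $\ell_q$-norm of the singular values of $X$, and $D_\mu$ for the diagonal matrix of a vector $\mu$.

**Lemma III.1** (Duality [24]). *$\gamma_2(A)=\max\|D_\nu^{1/2}AD_\mu^{1/2}\|_{S_1}$, over probability vectors $\nu$ and $\mu$.*

**Lemma III.2** (Gaussian composition [3]). *An adaptive composition of $T$ mechanisms, each adding $\mathcal N(0,\sigma^2I)$ to a function of $L_2$-sensitivity at most $\Delta$, is $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP for $\varrho=T\Delta^2/(2\sigma^2)$.*

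## IV. Bounding the Overhead by a Factorization Norm

**Algorithmic description:** Algorithm 1 trains all the classifiers together by noisy projected gradient descent. At each step, it chooses the covariance of the noise across classes from the current models.

> **Algorithm 1: One-vs-All Descent with Correlated Noise**
>
> **Input:** Dataset $D$, admissible loss $\phi$, radius $R$, bound $\Gamma\ge\Gamma_K(R)$, privacy parameters $(\epsilon,\delta)$.
>
> 1. Set $\sigma^2=16\log(1/\delta)/\epsilon^2$, $G^2=1+p\sigma^2(2\Gamma^2+8.5)$, $\alpha=R/(nG)$, and $\theta_{1,k}=0$ for all $k$.
> 2. For $t=1,\dots,n^2$, perform Steps 3 to 5.
> 3. Choose $\Sigma_t$ with diagonal at most $\Gamma^2+\frac14$ that covers $\mathbf g_t(x)=(g(\langle x,\theta_{t,k}\rangle))_k$ for all $\|x\|\le1$. Let $V_t=2\Sigma_t+8I$.
> 4. Draw $B_t\in\mathbb R^{K\times p}$ with independent $\mathcal N(0,\sigma^2V_t)$ columns, and call its rows $B_{t,k}$.
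> 5. Let $\theta_{t+1,k}$ be the projection of $\theta_{t,k}-\alpha(\nabla\mathcal L_k(\theta_{t,k};D)+B_{t,k})$ onto the ball of radius $R$.
> 6. Output $\theta_k=n^{-2}\sum_{t\le n^2}\theta_{t,k}$ for each $k$.

**Theorem 1** (Upper bound). *For an admissible loss, Algorithm 1 is $(\epsilon,\delta)$-DP. On an $R$-bounded dataset, every class has expected excess risk at most $12(1+\Gamma)\mathsf U$. Hence, $\mathsf C_K(R)\le12(1+\Gamma_K(R))$.*

*Proof.* We first check that Step 3 is possible. Every finite set of vectors $\mathbf g_t(x)$ has a cover with diagonal at most $\Gamma^2$. By compactness, one such matrix $\Sigma$ covers them all. Some rational matrix lies between $\Sigma$ and $\Sigma+I/4$. Taking the first valid rational matrix in a fixed list makes the choice measurable.

A sample $(x,y)$ contributes $cx^T/n$ to the $K\times p$ matrix of gradients, where $c=\mathbf g_t(x)+se_y$ for some $|s|\le2$. We have $cc^T\preceq2\mathbf g_t(x)\mathbf g_t(x)^T+8I\preceq V_t$. After multiplication by $V_t^{-1/2}$, the gradient matrix therefore has sensitivity at most $2/n$, and the noise is spherical. Lemma III.2 with $\varrho=\epsilon^2/(8\log(1/\delta))$ gives privacy.

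Given the past, each noisy gradient is unbiased and has second moment at most $G^2$. Thus,

$$\mathbb E\|\theta_{t+1,k}-\hat\theta_k\|^2\le\mathbb E\|\theta_{t,k}-\hat\theta_k\|^2-2\alpha\,\mathbb E[\mathcal L_k(\theta_{t,k})-\mathcal L_k(\hat\theta_k)]+\alpha^2G^2.$$

Summing over $t$ and using convexity bounds the excess risk by $RG/n\le\sqrt{137+32\Gamma^2}\,\mathsf U$. □

**Theorem 2** (Lower bound). *Let $\phi$ be admissible and curved at $t_0$. Fix $R>0$ and $\eta\in(0,1)$. Suppose that $u_0,\dots,u_J$ and $v_1,\dots,v_K$ satisfy*

$$\|u_j\|^2\le1-\eta,\qquad\|v_k\|^2\le(1-\eta)R^2,\qquad\langle u_0,v_k\rangle=t_0$$

*for all $j$ and $k$. Let $A_{kj}=g(\langle u_j,v_k\rangle)$ for $j\ge1$. Then, in the large-sample regime with $C=C(\phi,t_0,R,\eta)$,*

$$\mathsf C_K(R)\ge2^{-20}\,\eta\,\gamma_2(A).$$

*In particular, if $\phi$ is curved at $0$, then taking $u_0=0$ and using Theorem 1 gives*

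$$2^{-20}\,\eta\,\Gamma_K((1-\eta)R)\ \le\ \mathsf C_K(R)\ \le\ 12(1+\Gamma_K(R)).\tag{2}$$

*Proof Idea.* We split each model as $(v,w)$, and arrange that class $k$ has $v\approx v_k$. A sample with features $(u_j,z)$ then adds about $A_{kj}z$ to the $w$-gradient of that class. Accurate models therefore reveal $AZ$, where $Z$ is a matrix of secrets.

The difficulty is that $AZ$ can be far larger than the error that privacy forces. Scaling it to fit within radius $R$ would lose the bound. We therefore publish a noisy copy $\tilde Y=AZ+N$, and use it to cancel most of $AZ$. The minimizers then encode only $N$. Even given $\tilde Y$, a private algorithm must miss a constant fraction of $N$. Both the cancellation and the placement of the $v_k$ are achieved by many samples with tiny features, which act like linear terms in the objectives.

*Proof.* By projecting the $u_j$ onto the span of the $v_k$, we may assume that all vectors lie in $\mathbb R^K$. We add the zero vector to $u_1,\dots,u_J$, which cannot decrease $\gamma_2(A)$. Then $\kappa=\gamma_2(A)$ satisfies $g(0)\le\kappa\le\sqrt K$.

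**Lemma IV.1.** *By repeating and deleting rows of $A$, and deleting columns, one can obtain a matrix with $K$ rows and at most $K^2$ columns, all of whose covers have trace at least $K\kappa^2/4$.*

*Proof.* Take optimal $\nu,\mu$ in Lemma III.1. List row $k$ of $A$ exactly $\lceil K\nu_k\rceil$ times, and add further copies until there are $2K$ rows. The resulting matrix $B$ satisfies $B^TB\succeq KA^TD_\nu A$, so $\|BD_\mu^{1/2}\|_{S_1}\ge\sqrt K\kappa$. By the triangle inequality, one of its two halves $A'$ has $\|A'D_\mu^{1/2}\|_{S_1}\ge\sqrt K\kappa/2$.

This norm depends only on $\sum_j\mu_jA'_jA_j'^T$. By Carathéodory's theorem, we may assume that $\mu$ is supported on at most $K(K+1)/2+1\le K^2$ columns, and delete the rest. If $\Sigma$ covers $A'$, then $A'=\Sigma^{1/2}Y$, where the columns of $Y$ have norm at most 1. Hence,

$$\sqrt K\kappa/2\le\|\Sigma^{1/2}\|_F\,\|YD_\mu^{1/2}\|_F\le\sqrt{\operatorname{tr}\Sigma}.\qquad\square$$

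We replace $A$ and its vectors accordingly, so that $J\le K^2$, and we keep the value of $\kappa$. The new matrix has $\gamma_2(A)\le\kappa$. It therefore has a cover $\Sigma$ whose diagonal entries all equal $\kappa^2$. Define

$$m=\lfloor8\log(1/\delta)\rfloor,\qquad T=\Big\lfloor\frac m{16\epsilon}\Big\rfloor,\qquad M=\Big\lfloor\frac{p-K}m\Big\rfloor,\qquad r=8\kappa\sqrt M.$$

We have $m\ge\max\{36,7\log(1/\delta)\}$ and $T\ge m/(32\epsilon)$. For large $C$, (1) gives $Mm\ge p/2$ and $M\ge2^{26}K$.

**An estimation problem:** Let $Z\in\mathbb R^{J\times Mm}$ have $j$-th row $(z_{j1},\dots,z_{jM})$, where the blocks $z_{jb}$ are independent and uniform in $\{\pm m^{-1/2}\}^m$. Independently, let $N\in\mathbb R^{K\times Mm}$ have independent $\mathcal N(0,16\Sigma/m)$ columns. Set $\tilde Y=AZ+N$. We call $(Z,N)$ *good* if every row $N_k$ has norm at most $r$.

**Lemma IV.2.** *Let $\mathcal B(Z,\tilde Y)$ be a randomized map whose output $\hat N$ has rows of norm at most $r$. Suppose that for every fixed $\tilde Y$, every event $S$, and every $Z'$ obtained from $Z$ by zeroing one block,*

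$$\Pr[\mathcal B(Z,\tilde Y)\in S]\le e^{m/16}\big(\Pr[\mathcal B(Z',\tilde Y)\in S]+\delta/\epsilon\big).\tag{3}$$

*Then $\mathbb E_{\mathcal B}\|\hat N-N\|_F^2\ge2^{-11}Kr^2$ for some good pair $(Z,N)$.*

*Proof.* Fix $j$ and $b$, and condition on all blocks except $z=z_{jb}$. We first show that any function $\hat z$ of $(\tilde Y,\hat N)$ satisfies

$$\mathbb E\|\hat z-z\|^2\ge1/4.\tag{4}$$

Let $E_z$ be the event $\|\hat z-z\|^2\le1/2$. We compare three laws of $(\tilde Y,\hat N)$. The law $P_z$ is the true one. Under $Q_z$, the block is zeroed in the first argument of $\mathcal B$. Under $P_0$, it is also zeroed when forming $\tilde Y$.

On $E_z$, we have $\hat z\ne0$ and $\langle\hat z,z\rangle\ge\|\hat z\|/\sqrt2$. Since $P_0$ does not depend on $z$, Hoeffding's inequality gives $\mathbb E_zP_0(E_z)\le e^{-m/4}$.

Write $N=4m^{-1/2}\Sigma^{1/2}G$, with $G$ standard Gaussian. As $\Sigma$ covers $A_j$, passing from $P_0$ to $Q_z$ amounts to shifting $G$ by a matrix of Frobenius norm at most $\sqrt m/4$. The likelihood ratio of this shift has second moment at most $e^{m/16}$. By Cauchy–Schwarz, $Q_z(E_z)\le e^{m/32}P_0(E_z)^{1/2}$. Now (3) and Jensen's inequality give

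$$\mathbb E_zP_z(E_z)\le e^{m/16}\big(e^{m/32-m/8}+\delta/\epsilon\big)\le e^{-m/32}+\sqrt\delta/\epsilon<1/2.$$

This proves (4).

Let $\mathcal E=N-\hat N=(\tilde Y-\hat N)-AZ$, and let $\mathcal E_b$ be its $b$-th block of $m$ columns. For $c\in\mathbb R^K$ with $\langle c,A_j\rangle\ne0$, we can write $c^T\mathcal E_b=\langle c,A_j\rangle(\hat z-z_{jb})$, where $\hat z$ depends only on $\tilde Y$, $\hat N$ and the other blocks. By (4),

$$c^T\,\mathbb E[\mathcal E_b\mathcal E_b^T]\,c\ge\langle c,A_j\rangle^2/4.$$

Thus, $4\,\mathbb E[\mathcal E_b\mathcal E_b^T]$ covers $A$. Applying Lemma IV.1 and summing over $b$, we get $\mathbb E\|\mathcal E\|_F^2\ge KM\kappa^2/16=2^{-10}Kr^2$.

Finally, $X_k=4\|N_k\|^2/r^2$ has mean 1 and variance $2/(Mm)$. By Chebyshev's inequality, the pair fails to be good with probability at most $K/M$. The squared norm of row $k$ of $\mathcal E$ is at most $r^2(X_k/2+2)$, whose root mean square is at most $3r^2$. By Cauchy–Schwarz, pairs that are not good contribute at most $3Kr^2\sqrt{K/M}\le2^{-11}Kr^2$ to the expectation. □

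**The dataset:** We now build a dataset $D(Z,\tilde Y)$. Models are written $\theta=(v,w)\in\mathbb R^K\times\mathbb R^{Mm}$. All features vanish on any remaining coordinates, which we ignore. Set

$$\xi=2^{-18},\qquad\rho=\sqrt\eta R/4,\qquad\lambda=4Tr/R.$$

Since $J\le K^2$ and $\kappa\ge g(0)$, condition (1) with $C$ large gives

$$\beta TJ\le\xi\lambda.\tag{5}$$

Choose $a>0$ such that $|g'(t)/g'(t_0)-1|\le\xi$ whenever $|t-t_0|\le a$. Let $W$ be the least positive integer for which $\zeta=\sqrt{\lambda/(2Wg'(t_0))}$ is at most $\min\{\eta/2,a/(2R)\}$. Let

$$H=\Big\lceil\max\Big\{\eta^{-1/2},\ \frac{2\rho}a,\ \frac{\beta(TJ+2W)\sqrt p}{\xi\lambda}\Big\}\Big\rceil.$$

The first two groups of samples all have the label $K$:

- *Secrets:* $T$ copies of $(u_j,\sqrt\eta\,z_{jb})$ for each $j,b$, with $z_{jb}$ placed in the $b$-th block of $w$-coordinates.
- *Anchors:* both points $(u_0,0)\pm\zeta e_i$ for each coordinate $i$. Each appears $W$ times if $i$ is a $w$-coordinate, and $H^2W$ times if $i$ is a $v$-coordinate.

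These points have norm at most 1. Let $n_1$ be their number.

Put $\iota_k=1$ for $k<K$ and $\iota_K=-1$, and define $F_k(\theta)=n\mathcal L_k(\iota_k\theta;D)$. A sample $x$ with label $K$ contributes $\phi(-\langle x,\theta\rangle)$ to *every* $F_k$, with gradient $g(\langle x,\theta\rangle)x$. Let $\Psi$ be the total contribution of the secrets and anchors.

The third group adds a different linear term to each class. Let $\bar Y_k$ be the projection of row $k$ of $\tilde Y$ onto the ball of radius $J\sqrt M+r$. For a good pair, this projection changes nothing. Define

$$\tau_k=-\big(\nabla_v\Psi(v_k,0),\ T\sqrt\eta\,\bar Y_k\big),\qquad S_k=\frac1{2\phi'(0)}\Big(\iota_k\tau_k-\frac1{K-2}\sum_l\iota_l\tau_l\Big).$$

The gradient $\nabla_v\Psi(v_k,0)$ does not depend on $Z$. Direct substitution gives

$$\iota_k\phi'(0)\Big(2S_k-\sum_lS_l\Big)=\tau_k,\qquad\|S_k\|\le\bar S:=\frac{2\big(n_1+T(J\sqrt M+r)\big)}{g(0)}.\tag{6}$$

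- *Steering samples:* $Q$ copies of $S_l/Q$ with label $l$, for each $l\in[K]$, where $Q=\lceil\bar S+\beta RK\bar S^2/(\xi\lambda\rho)\rceil$.

To count the samples, note that (5) gives $TJ=O(\lambda)$ and $W=O(\lambda)$. Hence, $H=O(\sqrt p)$, both $n_1$ and $\bar S$ are $O(Kp\lambda)$, and $KQ=O(K^4p^2\lambda)$. Also, $\lambda=O(\sqrt{Kmp}/\epsilon)=O(p/\epsilon)$. The total is $O(p^4/\epsilon)$, so by (1) we can pad to exactly $n$ samples using zero feature vectors.

**Lemma IV.3.** *If $(Z,N)$ is good, then $D(Z,\tilde Y)$ is $R$-bounded. Moreover, let $w_k^*=(\rho/r)N_k$, and let $\Pi$ project onto the ball of radius $\rho$. Then, for all $(v,w)$,*

$$F_k(v,w)-\min F_k\ge\frac\lambda{16}\|\Pi w-w_k^*\|^2-4\xi\lambda\rho^2.$$

*Proof.* Define the norm $|(v,w)|_H=(H^2\|v\|^2+\|w\|^2)^{1/2}$. Let $\theta_k^*=(v_k,w_k^*)$, and let $\mathcal N_k=\{\theta:|\theta-\theta_k^*|_H\le\rho\}$. On this set, $\|w\|\le2\rho$ and $\|v-v_k\|\le\eta R/4$, so

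$$\|\theta\|^2\le\big(1-\eta+\eta/2+\eta^2/16+\eta/4\big)R^2\le R^2.$$

For $\theta\in\mathcal N_k$, every anchor $x$ satisfies $|\langle x,\theta\rangle-t_0|\le\rho/H+\zeta R\le a$. Each pair of anchors for coordinate $i$ therefore contributes at least $2(1-\xi)g'(t_0)\zeta^2e_ie_i^T$ to the Hessian. All other terms are convex, and $2Wg'(t_0)\zeta^2=\lambda$. Thus, $F_k$ is $(\lambda/2)$-strongly convex on $\mathcal N_k$ with respect to $|\cdot|_H$.

Next, we split $\nabla F_k(\theta_k^*)$ into four parts.

1. The secrets contribute $T\sqrt\eta\,(AZ)_k$ to the $w$-gradient, where $(AZ)_k$ is the $k$-th row, plus an error. In block $b$, this error has norm at most $\beta TJ\|w^*_{k,b}\|$. By (5), its total norm is at most $\xi\lambda\rho$.
2. The anchors contribute $W\zeta[g(t_0+\zeta w^*_{k,i})-g(t_0-\zeta w^*_{k,i})]$ to $w$-coordinate $i$. Together, these give $\lambda w_k^*=T\sqrt\eta\,N_k$, with error at most $\xi\lambda\rho$.
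3. The $v$-gradient of $\Psi$ is $\nabla_v\Psi(v_k,0)$ plus an error of norm at most $\beta\sum_x|\langle x,(0,w_k^*)\rangle|$, summed over the secrets and anchors. This is at most $\beta(TJ+2W)\sqrt p\,\rho\le H\xi\lambda\rho$.
4. By (6), the steering samples would contribute exactly $\tau_k$ if $\phi'$ were constant. By smoothness, the error is at most $\beta RK\bar S^2/Q\le\xi\lambda\rho$.

The main terms sum to zero, because $\bar Y_k=(AZ)_k+N_k$. Each error has dual norm at most $\xi\lambda\rho$. Hence, for $t=|\theta-\theta_k^*|_H\le\rho$,

$$F_k(\theta)-F_k(\theta_k^*)\ge\frac\lambda4t^2-4\xi\lambda\rho t.$$

The right side is positive at $t=\rho$. By convexity, $F_k$ has a global minimizer in $\mathcal N_k$, which proves $R$-boundedness. Convexity also gives, for every $\theta$,

$$F_k(\theta)-F_k(\theta_k^*)\ge\frac\lambda4\min\{t,\rho\}^2-4\xi\lambda\rho^2.$$

The lemma follows, since $\|\Pi w-w_k^*\|\le2\min\{t,\rho\}$. □

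Now let $\mathcal M$ be any $(\epsilon,\delta)$-DP algorithm. Define $\mathcal B(Z,\tilde Y)$ by running $\mathcal M$ on $D(Z,\tilde Y)$, taking the $w$-part $w_k$ of $\iota_k\theta_k$, and returning the rows $\hat N_k=(r/\rho)\Pi w_k$.

For fixed $\tilde Y$, zeroing a block of $Z$ changes $T$ samples. Applying the definition of DP $T$ times gives (3), as $T\epsilon\le m/16$. By Lemmas IV.2 and IV.3, there is an $R$-bounded dataset on which the average excess risk is at least

$$(2^{-15}-4\xi)\frac{\lambda\rho^2}n=2^{-16}\cdot\frac{2\eta\kappa RT\sqrt M}n\ge2^{-20}\eta\kappa\,\mathsf U.$$

The last step uses $T\sqrt M\ge\sqrt{mp/2}/(32\epsilon)\ge\sqrt{p\log(1/\delta)}/(18\epsilon)$. □

## V. Thresholds for Specific Losses

We now answer two questions:

1) **When is the overhead bounded independently of the number of classes?**
2) **When it is not, how close is it to the $\sqrt K$ given by composition?**

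Our examples come from the Boolean cube. For a symmetric function $f$ on $\{\pm1\}^d$, let $\hat f_j=\mathbb E[f(x)x_1\cdots x_j]$, with $x$ uniform. Let $A^f$ be the matrix whose $(y,x)$ entry is $f(x_1y_1,\dots,x_dy_d)$. The following lemma is proved in Appendix A.

**Lemma V.1.** *We have $\gamma_2(A^f)\ge\sum_j\binom dj|\hat f_j|$. Moreover, if $K\ge\binom dj$, then some $K$ rows of $A^f$, with repetition allowed, form a matrix with $\gamma_2\ge\binom dj|\hat f_j|/\sqrt2$.*

For $f(x)=g(\frac Rd\sum_ix_i)$, these matrices have the form required in Definition III.4, with $u=x/\sqrt d$ and $v=Ry/\sqrt d$.

### A. General Losses

Let $R_\phi\in[0,\infty]$ be the supremum of all $R$ such that $g$ equals a convergent power series $\sum_ic_it^i$ on $(-R,R)$. When $R_\phi>0$, write $\bar g(t)=\sum_i|c_i|t^i$.

**Theorem 3** (Threshold). *Let $\phi$ be admissible. If $R<R_\phi$, then $\mathsf C_K(R)\le12(1+\bar g(R))$ for all $K$. If $R>R_\phi$ and $\phi$ is curved at $0$, then $\mathsf C_K(R)\to\infty$ as $K\to\infty$ in the large-sample regime.*

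*Proof.* Suppose that $R<R_\phi$. Given $\|v_k\|\le R$, set

$$\Sigma_{kl}=\bar g(R)\,\bar g(\langle v_k,v_l\rangle/R).\tag{7}$$

For $\|u\|\le1$ and $s\in\mathbb R^K$, Cauchy–Schwarz gives

$$\Big(\sum_ks_kg(\langle u,v_k\rangle)\Big)^2\le\Big(\sum_i|c_i|\Big\|\sum_ks_kv_k^{\otimes i}\Big\|\Big)^2\le\bar g(R)\sum_i\frac{|c_i|}{R^i}\Big\|\sum_ks_kv_k^{\otimes i}\Big\|^2=s^T\Sigma s.$$

Thus, $\Gamma_K(R)\le\bar g(R)$, and Theorem 1 applies.

Now suppose that $R_\phi<R'<R$. Since $\Gamma_K(R')$ is nondecreasing in $K$, by (2) it suffices to show that it is unbounded. Assume that it never exceeds $\Gamma$, and let $f(x)=g(\frac{R'}d\sum_ix_i)$. By Lemma V.1, the coefficients of $P_d(t)=\sum_j\binom dj\hat f_jt^j$ have $\ell_1$-norm at most $\Gamma$.

For $|t|<1$, the value $P_d(t)$ is the mean of $f$ under independent signs of mean $t$. It therefore tends to $g(R't)$ as $d\to\infty$. Pass to a subsequence along which every coefficient converges. By dominated convergence, $g(R't)$ is a convergent power series on $(-1,1)$, which contradicts $R'>R_\phi$. □

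### B. Logistic Regression

For $\phi(t)=\log(1+e^{-t})$, a standard sine transform [25, Eq. 3.981.1] gives

$$g(t)=\frac12+\frac12\tanh\frac t2=\frac12+\int_0^\infty\frac{\sin\omega t}{\sinh\pi\omega}\,d\omega.\tag{8}$$

This loss is admissible and curved at 0, with $R_\phi=\pi$ and $\bar g(t)=\frac12+\frac12\tan\frac t2$. For $1<q<2$, define

$$\Phi_q(\tau)=\frac1q\log(\sin^q\tau+\cos^q\tau),\qquad a_q=\sup_{0<\tau\le\pi/4}\frac{\Phi_q(\tau)}\tau,\qquad b_q=\max_{0\le t\le1}\frac{t^{q-1}-t}{1+t^q}.$$

Thus, $a_q$ is the slope of the steepest chord of $\Phi_q$ from the origin. Setting $t=\tan\tau$ shows that $b_q$ is the slope of its steepest tangent. For $R>\pi$, let

$$c_-(R)=\sup\{1-1/q:\ a_q>\pi/R\},\qquad c_+(R)=\inf\{1-1/q:\ b_q<\pi/R\}.$$

**Theorem 4** (Logistic loss).

*(a) If $R<\pi$, then $\mathsf C_K(R)\le18+6\tan(R/2)$.*

*(b) If $b_q<\pi/R$, then $\mathsf C_K(R)=O(K^{1-1/q})$.*

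*(c) If $a_q>\pi/R$, then $\mathsf C_K(R)=\Omega(K^{1-1/q})$ in the large-sample regime.*

*(d) For every $R>\pi$, we have $c_-(R)>0$ and*

$$\frac12-\frac{3.6}R\le c_-(R)\le c_+(R)\le\frac12-\frac\pi{2R}.$$

*As $\Delta=1-\pi/R$ decreases to $0$, both exponents are $(1+o(1))\,\Delta/\log(1/\Delta)$.*

**Remark:** At $R=2\pi$, numerical evaluation puts both exponents between $0.15$ and $0.17$. For $R<\pi$, equation (7) gives an explicit covariance for Step 3, so Algorithm 1 runs in polynomial time.

*Proof Idea.* Equation (8) gives frequency $\omega$ a weight of about $e^{-\pi\omega}$. The Schatten norm of the kernel $e^{i\omega\langle u,v\rangle}$ grows at most like $e^{b_qR\omega}$, and cubes attain the rate $e^{a_qR\omega}$. Comparing the growth with the decay gives the exponents.

*Proof.* Part (a) follows from Theorem 3. Part (d) is a calculation, given in Appendix A. For part (b), fix $\|u_j\|\le1$, $\|v_k\|\le R$ and probability vectors $\mu,\nu$. Let $X(\omega)_{kj}=\sqrt{\nu_k\mu_j}\,e^{i\omega\langle u_j,v_k\rangle}$.

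**Lemma V.2.** *For $\omega\ge0$, we have $\|X(\omega)\|_{S_q}\le e^{b_qR\omega}$.*

*Proof.* Add rows or columns of weight zero to make $X$ square. Let $V_a$ and $U_a$ be the diagonal matrices of the $a$-th coordinates of the $v_k$ and $u_j$. Then $X'=i\sum_aV_aXU_a$, with $\sum_aV_a^2\preceq R^2I$ and $\sum_aU_a^2\preceq I$.

At a given $\omega$, take a singular value decomposition $X=P\operatorname{diag}(s)Q^*$. For $q>1$, the function $\|X\|_{S_q}^q$ is differentiable, with gradient $qP\operatorname{diag}(s^{q-1})Q^*$ [26]. Therefore,

$$\frac d{d\omega}\|X\|_{S_q}^q=q\sum_{j,l}s_j^{q-1}s_lB_{jl},\qquad B_{jl}=\operatorname{Re}\Big(i\sum_a(P^*V_aP)_{jl}(Q^*U_aQ)_{lj}\Big).$$

The matrices $P^*V_aP$ and $Q^*U_aQ$ are Hermitian, so $B$ is antisymmetric. By Cauchy–Schwarz, $\sum_l|B_{jl}|\le R$ for each $j$. Hence, the derivative equals

$$\frac q2\sum_{j,l}(s_j^{q-1}s_l-s_l^{q-1}s_j)B_{jl}\le\frac{qb_q}2\sum_{j,l}(s_j^q+s_l^q)|B_{jl}|\le qb_qR\,\|X\|_{S_q}^q.$$

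Since $\|X(0)\|_{S_q}=1$, integration completes the proof. □

The rank of $X$ is at most $K$, so its entrywise imaginary part satisfies $\|\operatorname{Im}X\|_{S_1}\le K^{1-1/q}e^{b_qR\omega}$. Tensor powers show that $[\langle u_j,v_k\rangle^l]$ has $\gamma_2\le R^l$, so we also have $\|\operatorname{Im}X\|_{S_1}\le\sinh R\omega$. By (8) and Lemma III.1,

$$\Gamma_K(R)\le\frac12+\int_0^1\frac{\sinh R\omega}{\sinh\pi\omega}\,d\omega+K^{1-1/q}\int_1^\infty\frac{e^{b_qR\omega}}{\sinh\pi\omega}\,d\omega.$$

The last integral is finite when $b_qR<\pi$. Theorem 1 now gives (b).

For part (c), choose $R'<R$ and $\tau_0\in(0,\pi/4]$ with $\Phi_q(\tau_0)>\pi\tau_0/R'$. Let $f(x)=g(\frac{R'}d\sum_ix_i)$, and take $d\ge R'$ and $j$ both odd. Since $\mathbb E[e^{i\tau\sum_lx_l}x_1\cdots x_j]=(i\sin\tau)^j\cos^{d-j}\tau$, equation (8) gives

$$|\hat f_j|=\Big|\int_0^\infty\sin^j\tau\cos^{d-j}\tau\ \psi(\tau)\,d\tau\Big|,\qquad\psi(\tau)=\frac{d/R'}{\sinh(\pi d\tau/R')}.$$

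The trigonometric factor is nonnegative on $[0,\pi]$, and changes sign under a shift by $\pi$. Since $\psi$ is decreasing,

$$\sum_{l\ge0}(-1)^l\psi(\tau+l\pi)\ge\psi(\tau)-\psi(\tau+\pi)\ge(1-e^{-\pi^2d/R'})\psi(\tau)\ge e^{-\pi d\tau/R'}.$$

Folding the integral onto $[0,\pi]$, we obtain

$$|\hat f_j|\ge\int_0^\pi\sin^j\tau\cos^{d-j}\tau\ e^{-\pi d\tau/R'}\,d\tau.\tag{9}$$

Let $\alpha=\sin^q\tau_0/(\sin^q\tau_0+\cos^q\tau_0)\le1/2$, and let $\mathsf h=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. Substitution shows that

$$\mathsf h/q+\alpha\log\sin\tau_0+(1-\alpha)\log\cos\tau_0=\Phi_q(\tau_0).$$

For large $K$, take $d$ to be the largest odd integer with $e^{d\mathsf h}\le K$, and $j$ the largest odd integer at most $\alpha d$. Then $e^{d\mathsf h-o(d)}\le\binom dj\le K$ and $\log K=d\mathsf h+O(1)$. Restrict (9) to $[\tau_0-1/d,\tau_0]$ and apply Lemma V.1. This gives

$$\log\Gamma_K(R')\ge d\Big((1-1/q)\mathsf h+\Phi_q(\tau_0)-\frac{\pi\tau_0}{R'}\Big)-o(d)\ge(1-1/q)\log K$$

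for large $K$. Since $\Gamma_K(R')\ge1/2$ for every $K$, equation (2) with $\eta=1-R'/R$ proves (c). □

### C. Huber SVM

For the Huber SVM loss of [1] with width $h\in(0,1)$, we have

$$g(t)=\min\Big\{1,\max\Big\{0,\frac{1+h+t}{2h}\Big\}\Big\}.$$

If $R\le1-h$, then $g$ is constant on $[-R,R]$, and $\Gamma_K(R)=1$. Beyond this radius, almost the full cost of composition appears at once.

**Theorem 5** (Huber SVM). *For fixed $h\in(0,1)$ and $R>1-h$, we have $\mathsf C_K(R)=O(\sqrt K)$. In the large-sample regime, $\mathsf C_K(R)=\Omega(\sqrt K/\log^2K)$.*

The proof is in Appendix A.

### D. Discussion

**The bounds concern worst-case excess empirical risk.** Our constants are large, and the datasets in [1] are outside the regime (1). The results do not predict test accuracy on those datasets. They also do not apply to joint objectives such as softmax.

**Intercepts count towards the radius.** The losses above have no separate intercept, and our hard datasets for logistic regression have no constant feature. If a constant feature is present, stationarity makes the mean of $g(\langle x_i,\hat\theta_k\rangle)$ equal to the frequency of class $k$. For the rarest class, this forces $R\ge\log(K-1)$. Theorem 4(a) therefore does not cover such datasets when $K\ge25$.

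**Some cases remain open.** At $R=\pi$, Theorem 4(b) gives an overhead of at most $K^{o(1)}$, since $b_q<1$ for all $q>1$. We do not know whether it is bounded. For $R>\pi$, we have not closed the gap between $c_-$ and $c_+$, and we do not claim that the covariance behind Theorem 4(b) is efficiently computable.

## VI. Conclusion

We have shown how far the budget splitting used by Iyengar et al. can be improved in the large-sample regime. For their Huber SVM loss with $R>1-h$, the factor $K$ can be reduced to $\sqrt K$, and no further up to logarithms. For logistic regression, it can be reduced to a constant when $R<\pi$, while a power of $K$ is unavoidable when $R>\pi$. Both conclusions follow from one factorization norm of the derivative of the loss.

## Appendix

### A. Omitted Proofs

*Proof of Lemma V.1.* The characters $\chi_S(x)=\prod_{i\in S}x_i$ are orthogonal eigenvectors of $2^{-d}A^f$, with eigenvalues $\hat f_{|S|}$. Lemma III.1 with uniform weights gives the first claim.

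For the second, let $N=\binom dj$. Choose rows $y_1,\dots,y_K$ independently and uniformly, and call the resulting matrix $A'$. Multiply $A'/\sqrt{K2^d}$ on the right by the matrix with orthonormal columns $2^{-d/2}\chi_S$, for $|S|=j$. The product is $\hat f_jX$, where $X_{kS}=\chi_S(y_k)/\sqrt K$. Hence, $\gamma_2(A')\ge|\hat f_j|\,\|X\|_{S_1}$.

We have $\|X\|_{S_2}^2=N$ and $\mathbb E\|X\|_{S_4}^4=N+N(N-1)/K\le2N$. Fix rows for which $\|X\|_{S_4}^4\le2N$. Hölder's inequality gives

$$\|X\|_{S_1}\ge\|X\|_{S_2}^3/\|X\|_{S_4}^2\ge N/\sqrt2.\qquad\square$$

*Proof of Theorem 4(d).* Parts (b) and (c) imply that $c_-\le c_+$.

Let $q=1+s$, with $s\to0$. We have

$$b_q\le\max_{0\le t\le1}(t^s-t)=(1-s)s^{s/(1-s)}\le s^s.$$

Also, $\sin^qs+\cos^qs=1+s^{1+s}-O(s^2)$, so

$$a_q\ge\Phi_q(s)/s=s^s-O(s).$$

Both right sides equal $1-(1+o(1))s\log(1/s)$. In particular, for every $R>\pi$, we have $a_q>\pi/R$ when $s$ is small. Thus, $c_-(R)>0$.

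Now fix $\upsilon\in(0,1)$, and take $s=(1\pm\upsilon)\Delta/\log(1/\Delta)$. For small $\Delta$, the plus sign gives $b_q<1-\Delta$, and the minus sign gives $a_q>1-\Delta$. Since $1-1/q=(1+o(1))s$, the stated asymptotics follow.

Taking $\tau=\pi/4$ gives $a_q\ge\frac{4\log2}\pi\big(\frac1q-\frac12\big)$. Hence, $c_-\ge\frac12-\frac{\pi^2}{4R\log2}\ge\frac12-\frac{3.6}R$.

Finally, put $t=e^{-2x/q}$ and $\vartheta=2/q-1\in(0,1)$. Then

$$\frac{t^{q-1}-t}{1+t^q}=\frac{\sinh\vartheta x}{\cosh x}\le\vartheta\tanh x\le\vartheta.$$

Thus, $b_q<\pi/R$ whenever $\vartheta<\pi/R$. As $1-1/q=(1-\vartheta)/2$, we get $c_+\le\frac12-\frac\pi{2R}$. □

*Proof of Theorem 5.* The upper bound follows from Theorem 1 and $\Gamma_K(R)\le\sqrt K$.

For the lower bound, fix $s\in(0,h)$ with $R'=1-h+s<R$, and let $\eta=1-R'/R$. For $x,y\in\{\pm1\}^d$, define

$$u_x=\frac{\big(\sqrt{1-h},\ \sqrt{s/d}\,x\big)}{\sqrt R},\qquad v_y=\sqrt R\,\big(-\sqrt{1-h},\ \sqrt{s/d}\,y\big),\qquad u_0=\big(\sqrt{R'/R},\,0\big).$$

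These vectors meet the norm conditions of Theorem 2. Moreover, $t_0=\langle u_0,v_y\rangle=-\sqrt{R'(1-h)}$ lies in $(-1,-1+h)$, where the loss is curved. The matrix $[g(\langle u_x,v_y\rangle)]$ is $A^f$, for

$$f(x)=1+\frac s{4hd}\Big(\sum_ix_i-\Big|\sum_ix_i\Big|\Big).$$

All its entries are at least $1/2$, which handles $K<16$. Otherwise, let $d$ be the largest multiple of 4 with $2^d\le K$, and repeat rows until there are $K$ of them. Using $|t|=\frac2\pi\int_0^\infty(1-\cos\tau t)\tau^{-2}\,d\tau$, we get

$$|\hat f_{d/2}|=\frac s{2\pi hd}\int_0^\infty\frac{(\sin\tau\cos\tau)^{d/2}}{\tau^2}\,d\tau.$$

The integrand is nonnegative, and it is $\Omega(2^{-d/2})$ when $|\tau-\pi/4|\le1/(2\sqrt d)$. Hence, $|\hat f_{d/2}|=\Omega(2^{-d/2}d^{-3/2})$. Since $\binom d{d/2}=\Omega(2^d/\sqrt d)$, Lemma V.1 gives

$$\gamma_2(A^f)=\Omega(2^{d/2}/d^2)=\Omega(\sqrt K/\log^2K).$$

Theorem 2 completes the proof. □
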